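\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\T{\mathbb{T}}
\def\F{\mathcal{F}}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{MPC-based motion planning for driftless non-holonomic systems\\ in narrow passages: the role of bracket depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompted by recent completeness results for model predictive control (MPC) of mobile robots, we ask how many steps a robot needs in a passage of width $\rho$, and whether a fixed horizon can attain this number. We consider driftless, bracket-generating systems among known static obstacles and measure width in the Euclidean norm of the state space. The classical estimate is $\rho^{-r}$, where $r$ is the degree of non-holonomy. We replace it by $\rho^{-(\kappa+1)}$, where $\kappa$ is the nesting depth of the required Lie brackets and can be as small as $\log_2 r$. A fixed-horizon MPC scheme with $\kappa$ artificial steady states, solved to global optimality, comes within $\rho$ of the target in $O(\rho^{-(\kappa+1)})$ steps, even under disturbances of order $\rho^{\kappa+1}$. If the derived flag of the system has constant ranks, no controller improves either exponent in the worst case. For a robot with $M$ trailers the exponent is $M+2$, whereas every fixed-horizon scheme whose predictions end on the reference path has a worst-case exponent of at least the Fibonacci number $F_{M+3}$.
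\end{abstract}

\section{Introduction}
Artificial references allow model predictive control (MPC) to reach distant targets with a short horizon. The convergence theory was first developed under convexity assumptions~\cite{Limon2018}. Non-convex domains have since been handled by including a shortest path problem in the offset cost, either in full~\cite{Soloperto2023} or with finitely many straight segments~\cite{Koehler2025}. Lorenzen, Alamo, Mammarella and Dabbene~\cite{Lorenzen2025} instead require each prediction to end on the path of a global planner. Under a local controllability assumption, they prove convergence for non-holonomic robots, and the path need not respect the kinematics. Stage costs for non-holonomic setpoint stabilization are designed in, e.g.,~\cite{Rosenfelder2023,Krendelsberger2026}.

These results do not say how the travel time grows when the free space becomes narrow, or how much slip can then be tolerated. For planners, the standard bound comes from subdividing the path and steering between consecutive points~\cite{Laumond1994,Bellaiche1998}. With clearance $\rho$, this takes $O(\rho^{-r})$ maneuvers, where $r$ is the degree of non-holonomy. Matching lower bounds and precise asymptotics are known when the admissible deviation from the path is measured in the sub-Riemannian distance~\cite{Jean2003,Gauthier2006,JeanPrandi2015}. For a robot with trailers, $r$ grows like the Fibonacci numbers~\cite{Jean1996}. Clearance from obstacles, however, provides a Euclidean tube around the path, which can be much larger than the sub-Riemannian one.

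We show that this difference changes the exponent. What matters is how deeply the required Lie brackets are nested, rather than how many factors they have. We give a fixed-horizon MPC scheme whose travel time and disturbance tolerance are governed by this depth (Theorem~\ref{thm:mpc}). Under a constant rank condition, we determine the optimal exponent for every smooth simple path that the robot cannot follow exactly (Theorem~\ref{thm:law}). Finally, we show that ending the predictions on the path can lose an arbitrarily large power of $\rho$, whatever the cost function (Theorem~\ref{thm:tied}). To our knowledge, the sharp exponent is new also for open-loop planning.

Several ingredients have precedents. Nested oscillations for approximating paths go back to~\cite{Haynes1970}, and derived flags are classical in the study of trailers~\cite{Tilbury1995,Montgomery2001}. Predictions that continue with simpler models appear in~\cite{Li2021,Koehler2025}, increasing stage weights in~\cite{Alamir2018}, and constraint tightening in~\cite{Limon2002}. The sources of the proof techniques are indicated in the appendix.

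Section~\ref{sec:setup} describes the problem. The algorithm and the theorems follow in Section~\ref{sec:main}, two examples in Section~\ref{sec:ex}, and open questions in Section~\ref{sec:concl}.

\section{Problem Setup}\label{sec:setup}
We consider the kinematic model
\begin{equation}
  \dot x=G_0(x)u=\sum_{i=1}^m u_iX_i(x),\qquad x\in\R^n,\quad m<n.
  \label{eq:kin}
\end{equation}
The input is held constant over each sampling interval, whose duration is normalized to one. With $f_0(x,u)$ denoting the exact solution of~\eqref{eq:kin} after one interval, the plant is
\begin{equation}
  x_{k+1}=f_0(x_k,u_k)+w_k,
  \label{eq:plant}
\end{equation}
where $w_k$ is an unknown disturbance, e.g., slip.

The robot operates in a fixed compact set $K\subset\R^n$. The known closed set $\X\subseteq K$ consists of the states that are collision-free and satisfy the state constraints. A step is \emph{admissible} if
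\begin{equation}
  u_k\in\U,\qquad f_0(x_k,tu_k)\in\X\quad\forall t\in[0,1].
  \label{eq:adm}
\end{equation}
Thus, collisions are also excluded between sampling instants.

A global planner supplies a $1$-Lipschitz path $p:[0,L]\to\R^n$ that ends at the target $x_T=p(L)$. Let $B(x,\rho)$ be the closed Euclidean ball and $\T_\rho=\bigcup_sB(p(s),\rho)$. The path has \emph{clearance} $\rho>0$ if $\T_\rho\subseteq\X$. If the footprint of the robot is Lipschitz in the state, a margin to the obstacles in the workspace gives a proportional margin in this sense.

\begin{ass}\label{ass:sys}
\leavevmode
\begin{enumerate}
  \item The fields $X_i$ are smooth, bounded together with each of their derivatives, and linearly independent on $K$.
  \item Their iterated Lie brackets span $\R^n$ at every point of $K$.
  \item The set $\U$ is compact and contains $0$ in its interior.
\end{enumerate}
\end{ass}
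Boundedness can always be arranged by a cutoff outside a neighborhood of $K$.

The \emph{degree of non-holonomy} $r$ is the least integer such that the brackets with at most $r$ factors span $\R^n$ on $K$. To define depth, let
\begin{align*}
  \F_0&=\{X_1,\dots,X_m\},\\
  \F_{j+1}&=\F_j\cup\{[Y,Z]:Y,Z\in\F_j\}.
\end{align*}
Let $G_j(x)$ be the matrix whose columns are the members of $\F_j$, and let $D_j(x)$ be its range. The sequence $D_0\subseteq D_1\subseteq\cdots$ is the \emph{derived flag}. The \emph{depth} $\kappa\ge1$ is the least integer with $D_\kappa(x)=\R^n$ on $K$. Members of $\F_j$ have at most $2^j$ factors, and all brackets with at most $j+1$ factors belong to $\F_j$. Hence
\begin{equation*}
  \log_2r\le\kappa\le r-1.
\end{equation*}

A \emph{level-$j$ curve} is a solution of $\dot x=G_j(x)v(t)$ with integrable $v$, and its \emph{length} is $\int\|v\|\,dt$. Level-$0$ curves are the motions of the robot. We write $f_j(x,v)$ for the state reached at level $j$ in unit time with constant input $v$, and fix $\Gamma\ge1$ with $\|G_j(x)\|\le\Gamma$ for all $x$ and all $j\le\kappa$.

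\section{Main Results}\label{sec:main}
The following heuristic explains the role of depth. Suppose that the robot can move along $Y$ and $Z$ with average speeds $\rho^{b_1}$ and $\rho^{b_2}$. A square of side $\rho$ in these directions fits into the passage. It takes time $\rho^{1-\max(b_1,b_2)}$ and yields a displacement $\rho^2$ along $[Y,Z]$. The new speed is therefore $\rho^{1+\max(b_1,b_2)}$, whereas counting factors would suggest $\rho^{1+b_1+b_2}$.

Such a square may take far more steps than the horizon contains. The scheme below represents it by a few steps of a higher-level model.

\subsection{MPC Algorithm}
Fix a horizon $N\ge2n$. A plan starts at $z_0=x_k$ and passes through artificial steady states $z_1,\dots,z_\kappa$. For $j<\kappa$, its level $j$ leads from $z_j$ to $z_{j+1}$ in $N$ steps of $f_j$, with inputs $v^j_0,\dots,v^j_{N-1}$. Its level $\kappa$ is the straight segment from $z_\kappa$ to a point $p(s)$. The lengths of the levels are
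\begin{equation*}
  \ell_j=\sum_{l=0}^{N-1}\|v^j_l\|\quad(j<\kappa),\qquad \ell_\kappa=\|z_\kappa-p(s)\|.
\end{equation*}
Given the clearance $\rho$ and a small tuning constant $a\in(0,1]$, set
\begin{equation}
  \varepsilon=\frac{\rho}{\Gamma(\kappa+3)},\quad
  \delta=\frac{\varepsilon}{N},\quad
  \gamma=\frac{a\delta}{2N^2},\quad
  \beta=\frac{a\delta\gamma^\kappa}{2}.
  \label{eq:par}
\end{equation}
The tracking cost is
\begin{equation*}
  T=\gamma^\kappa\sum_{l=0}^{N-1}(l+1)\|v^0_l\|+\sum_{j=1}^{\kappa}\gamma^{\kappa-j}\ell_j .
\end{equation*}
The controller solves the following problem, in which $j=0,\dots,\kappa-1$ and $l=0,\dots,N-1$:
\begin{subequations}\label{eq:mpc}
\begin{align}
  \min_{(v^j_l),\ s\in[0,L]}\ & T+2(L-s)\\
  \text{s.t. }\ & z_0=x_k,\quad x^j_0=z_j,\quad x^j_N=z_{j+1},\\
  & x^j_{l+1}=f_j(x^j_l,v^j_l),\quad v^0_l\in\U,\\
  & B\big(f_0(x^0_l,tv^0_l),\,l\beta\big)\subseteq\X\quad\forall t\in[0,1],\label{eq:tight}\\
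  & \ell_1,\dots,\ell_{\kappa-1}\le\varepsilon,\quad T\le\varepsilon.\label{eq:budget}
\end{align}
\end{subequations}
The feasible set is compact and the cost is continuous. Let $V(x_k)$ be the optimal value. The control law applies $u_k=v^0_0$ from any global minimizer.

The number of variables does not depend on $\rho$. Obstacles constrain only level $0$, which may leave $\T_\rho$ and take shortcuts where there is room. All proofs are given in the appendix.

\begin{thm}\label{thm:mpc}
Let Assumption~\ref{ass:sys} hold and $N\ge2n$. For every sufficiently small $a$ there are $\bar\rho,c_1,C_1>0$, all four independent of $\X$ and $p$, with the following property. Suppose that $p$ has clearance $\rho\le\bar\rho$, that $\|x_0-p(0)\|\le\varepsilon$, and that $\|w_k\|\le c_1\rho^{\kappa+1}$ for all $k$. Then:
\begin{enumerate}
  \item Problem~\eqref{eq:mpc} is always feasible and every closed-loop step is admissible.
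  \item The inequality $\|x_k-x_T\|\le\varepsilon/2$ holds at least once in any $C_1(L+\rho)\rho^{-(\kappa+1)}$ consecutive sampling instants.
  \item Until it first holds, $\sum_k\|u_k\|\le C_1(L+\rho)\rho^{-\kappa}$.
\end{enumerate}
\end{thm}

No constant rank condition is needed here, so the path may run through singular configurations. Convergence is obtained by shrinking $\rho$ at the target.

\begin{cor}\label{cor:conv}
In the setting of Theorem~\ref{thm:mpc}, let $\|w_k\|\le\bar w\le c_1\rho^{\kappa+1}$ and $\rho_w=(\bar w/c_1)^{1/(\kappa+1)}$. At each instant with $\|x_k-x_T\|\le\varepsilon/2$, replace $\rho$ by $\max\{\rho/2,\rho_w\}$, then $\X$ by $B(x_T,\rho)$ and $p$ by the constant path $x_T$, and update~\eqref{eq:par}. Then all steps are admissible and $\limsup_k\|x_k-x_T\|\le\rho_w$. In particular, $x_k\to x_T$ if $\bar w=0$.
\end{cor}

\begin{rem}
As in~\cite{Lorenzen2025}, the guarantee concerns global minimizers of a non-convex problem. The threshold for $a$ comes from a compactness argument and is not given in closed form.
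\end{rem}

\subsection{Fundamental Limits}
We call $p$ a \emph{smooth simple path} if it is smooth, injective, of unit speed and positive length, and lies in the interior of $K$. Its \emph{depth} is the least $j$ with $p'(s)\in D_j(p(s))$ for all $s$. Paths of depth $0$ are motions of~\eqref{eq:kin}. The next theorem treats all others and applies to arbitrary controllers.

\begin{thm}\label{thm:law}
Let Assumption~\ref{ass:sys} hold. Let $p$ be a smooth simple path of depth $j\ge1$, near which $D_0,\dots,D_\kappa$ have constant ranks, and let $\X=\T_\rho$. The following holds as $\rho\to0$.
\begin{enumerate}
  \item Without disturbances, the least number of admissible steps from $p(0)$ to $x_T$ is $\Theta(\rho^{-(j+1)})$, and the least length of a level-$0$ curve in $\X$ between these points is $\Theta(\rho^{-j})$. Both lower bounds persist if the endpoints are only required to lie in $B(p(0),\rho)$ and $B(x_T,\rho)$.
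  \item Fix $s_0\in(0,L)$ with $p'(s_0)\notin D_{j-1}(p(s_0))$. There is a state-dependent disturbance of norm $O(\rho^{j+1})$ under which no admissible trajectory leads from $B(p(0),\rho)$ to $B(x_T,\rho)$, and none remains forever in $B(p(s_0),\rho)$.
\end{enumerate}
\end{thm}

If the ranks are constant on $K$, a segment of depth $\kappa$ passes through every interior point. For each such system, the exponents of travel time, length and disturbance size in Theorem~\ref{thm:mpc} are therefore optimal in the worst case over environments. Likewise, no controller can confine the motion to a ball of smaller order than the radius $\rho_w$ of Corollary~\ref{cor:conv}.

The last theorem concerns the terminal constraint of~\cite{Lorenzen2025}, with admissibility understood as in~\eqref{eq:adm}.

\begin{thm}\label{thm:tied}
Let Assumption~\ref{ass:sys} hold, let $p$ be a smooth simple path that is nowhere tangent to $D_0$, and let $\X=\T_\rho$ and $w_k=0$. Suppose that, for some $c_0>0$, $q\ge1$ and all $s,s'$, every level-$0$ curve in $K$ from $p(s)$ to $p(s')$ satisfies
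\begin{equation}
  \text{length}\ \ge\ c_0|s-s'|^{1/q}.
  \label{eq:snow}
\end{equation}
Consider an admissible trajectory from $p(0)$ such that, from each $x_k$, the path can be reached in $N$ admissible steps. If $N\rho$ is sufficiently small, it needs at least $c_2N^{1-q}\rho^{-q}$ steps to reach $B(x_T,\rho)$, where $c_2>0$ is independent of $N$ and $\rho$.
\end{thm}

Whenever $q>\kappa+1$, such a scheme can match Theorem~\ref{thm:mpc} only if its horizon grows at least like $\rho^{-(q-\kappa-1)/(q-1)}$.

\section{Illustrative Examples}\label{sec:ex}
Both examples are worked out analytically. In the first, the gap between the exponents arises at singular configurations. In the second, $r$ and $\kappa$ are the same at every state.

\subsection{Robot with Trailers}
Consider a differential wheeled robot pulling $M$ trailers with unit hitch lengths. The state consists of the position $(p_x,p_y)$ of the last body and the headings $\theta_0,\dots,\theta_M$, numbered from the last body to the robot. The inputs are $v_M$ and $\omega$, and
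\begin{align*}
  \dot p_x&=v_0\cos\theta_0,\qquad \dot p_y=v_0\sin\theta_0,\qquad \dot\theta_M=\omega,\\
  \dot\theta_{i-1}&=v_i\sin\phi_i,\qquad v_{i-1}=v_i\cos\phi_i,
\end{align*}
where $\phi_i=\theta_i-\theta_{i-1}$ for $i=1,\dots,M$. Define
\begin{align*}
  g_0&=\cos\theta_0\,\partial_{p_x}+\sin\theta_0\,\partial_{p_y},\\
  g_i&=\sin\phi_i\,\partial_{\theta_{i-1}}+\cos\phi_i\,g_{i-1}.
\end{align*}
The input fields are $g_M$ and $\partial_{\theta_M}$. At every state, $g_i$ and $[\partial_{\theta_i},g_i]$ span the same plane as $\partial_{\theta_{i-1}}$ and $g_{i-1}$. Induction gives the known flag~\cite{Montgomery2001}
\begin{equation*}
  D_j=\operatorname{span}\{\partial_{\theta_M},\dots,\partial_{\theta_{M-j}},g_{M-j}\},\qquad j\le M,
\end{equation*}
and $D_{M+1}=\R^{M+3}$. The ranks are constant and $\kappa=M+1$. Hence, scheme~\eqref{eq:mpc} needs $O(\rho^{-(M+2)})$ steps along any given path.

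Now move a folded convoy sideways: $\theta_i=i\pi/2$, $p_x=0$, $p_y=s$. This path has depth $M+1$, so the exponent $M+2$ is optimal. To verify~\eqref{eq:snow}, take a level-$0$ curve of length $\lambda\le1$ that starts on the path and is parametrized by length. Let $\Delta_i$ be the largest change of $\theta_i$ along it, and let $\bar v_i=\sup|v_i|$. Then $\Delta_M\le\lambda$, $\bar v_M\le1$, and
\begin{equation*}
  \Delta_{i-1}\le\lambda\bar v_i,\qquad \bar v_{i-1}\le\bar v_i(\Delta_i+\Delta_{i-1}).
\end{equation*}
With the Fibonacci numbers $F_1=F_2=1$, induction yields $\Delta_{M-i}=O(\lambda^{F_{i+1}})$ and $\bar v_{M-i}=O(\lambda^{F_{i+2}-1})$. Thus, $p_y$ changes by at most $\lambda\bar v_0\Delta_0=O(\lambda^{F_{M+3}})$. Curves of length above one satisfy~\eqref{eq:snow} trivially for small $c_0$. Therefore, Theorem~\ref{thm:tied} applies with $q=F_{M+3}$, and the exponents of $1/\rho$ compare as follows.
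\begin{center}
\begin{tabular}{l|ccccccc}
  Trailers $M$ & 0&1&2&3&4&5&6\\\hline
  Scheme~\eqref{eq:mpc} (optimal) & 2&3&4&5&6&7&8\\
  Ending on path (at least) & 2&3&5&8&13&21&34
\end{tabular}
\end{center}
For the robot simulated in~\cite{Lorenzen2025}, $M=0$ and the two exponents agree. The gap opens at two trailers.

\subsection{A System without Singular Configurations}
For $r\ge2$, let $x$ be an upper triangular $(r+1)\times(r+1)$ matrix with unit diagonal, let $E_{i,l}$ be the matrix units, and consider
\begin{equation*}
  \dot x=x\sum_{i=1}^ru_iE_{i,i+1}.
\end{equation*}
The degree of non-holonomy is $r$ everywhere. The space $D_j(x)$ is spanned by the $xE_{i,l}$ with $0<l-i\le2^j$, so $\kappa=\lceil\log_2r\rceil$.

Take $p(s)=I+sE_{1,r+1}$. Along a level-$0$ curve of length $\lambda$ from $p(s)$, the entry $(i,l)$ of $p(s)^{-1}x$ is bounded by $\lambda^{l-i}$. Hence,~\eqref{eq:snow} holds with $q=r$. The optimal exponent is $1+\lceil\log_2r\rceil$, while fixed-horizon predictions that end on the path require at least $r$.

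\section{Conclusions and Future Work}\label{sec:concl}
For driftless systems whose derived flag has constant ranks, bracket depth determines the worst-case travel time and the tolerable disturbance in a narrow passage. MPC with a fixed horizon attains both exponents when it uses one artificial steady state per level of the flag.

It remains to find the exact exponent along paths on which the derived flag loses rank, and to treat systems with drift. For applications, explicit constants and guarantees for local solvers would be the most useful next steps.

\appendix
We first establish three lemmas and then prove the theorems. The letter $C$ denotes constants that are independent of $\rho$ and $\delta$.

The first lemma is a ball-box statement with a fixed number of steps. Its proof combines the scaling method of~\cite{NSW1985,Street2011} with the retraced loops of~\cite{Sontag1995}.

\begin{lem}\label{lem:steer}
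Under Assumption~\ref{ass:sys}, there are $\bar a,\bar\delta\in(0,1]$ such that the following holds for $a\le\bar a$, $0<\delta\le\bar\delta$, $x\in K$ and $j<\kappa$. Suppose that $y$ is reached from $x$ by a level-$j$ curve of length at most $a\delta$, followed by a level-$(j+1)$ curve of length at most $a\delta^2$. Then $y$ is reached from $x$ in $2n$ steps of $f_j$ with inputs of norm at most $\delta$. For $j=\kappa-1$, the second curve may instead be a segment in $K$ of Euclidean length at most $a\delta^2$.
\end{lem}

\begin{proof}
The matrix $G_\kappa$ has a bounded continuous right inverse on $K$. The last claim thus follows from the first after reducing $\bar a$.

Fix $j$. List the iterated brackets of at most $r$ members of $\F_j$ as $W_1,W_2,\dots$, and let $e_i$ be the number of factors of $W_i$. These fields span $\R^n$ near $K$. There,
\begin{equation*}
  [W_i,W_h]=\sum_{l:\,e_l\le e_i+e_h}c_{ih}^lW_l
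\end{equation*}
with smooth coefficients: if $e_i+e_h\le r$, the bracket is in the list, and otherwise we use the spanning property. For $Z_i=\delta^{e_i}W_i$ it follows that $[Z_i,Z_h]=\sum_l\tilde c_{ih}^lZ_l$. On a compact neighborhood of $K$, the $\tilde c_{ih}^l$ and each of their derivatives are bounded uniformly in $\delta\le1$.

\noindent\textit{Scaling:}
Choose $i_1,\dots,i_n$ to maximize $|\det H|$, where $H=[Z_{i_1}(x),\dots,Z_{i_n}(x)]$. For $\|\zeta\|\le1$, let $\psi_t$ be the flow of $\sum_\alpha\zeta_\alpha Z_{i_\alpha}$, and put $\Phi(\zeta)=\psi_1(x)$. For small $\delta$ and $t\in[0,1]$, the point $\psi_t(x)$ stays in the above neighborhood. The vectors
\begin{equation*}
  R_h(t,\zeta)=H^{-1}D\psi_t(x)^{-1}Z_h(\psi_t(x))
\end{equation*}
satisfy the linear system
\begin{equation*}
  \partial_tR_h=\sum_{\alpha,l}\zeta_\alpha\,\tilde c_{i_\alpha h}^l(\Phi(t\zeta))\,R_l .
\end{equation*}
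By Cramer's rule and the choice of $H$, the entries of $R_h(0,\zeta)=H^{-1}Z_h(x)$ have modulus at most one. Hence, the $R_h$ and each of their $\zeta$-derivatives are bounded uniformly in $x$ and $\delta$. Variation of constants gives
\begin{equation*}
  D\Phi=D\psi_1(x)HA,\qquad A(\zeta)=\int_0^1[R_{i_1},\dots,R_{i_n}]\,dt .
\end{equation*}
Since $A(0)=I$, we have $\|A-I\|\le1/2$ on an open ball $\Omega$ around $0$ that is independent of $x$ and $\delta$. On $\Omega$, the pulled-back fields
\begin{equation*}
  \hat Z_h=D\Phi^{-1}(Z_h\circ\Phi)=A^{-1}R_h(1,\cdot)
\end{equation*}
and each of their derivatives are therefore uniformly bounded. Moreover, $\hat Z_{i_\alpha}(0)$ is the $\alpha$-th unit vector.

The velocity of the given curve from $x$ to $y$ is a combination of the $Z_h$, with a coefficient vector of $L^1$-norm at most $2a$. Apply the same coefficients to the $\hat Z_h$, starting at $0$. For small $a$, the solution stays in $\Omega$, and $\Phi$ maps it to the given curve. Thus $y=\Phi(\zeta)$ with $\|\zeta\|\le Ca$.

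\noindent\textit{Compactness:}
If the lemma fails, there is a sequence of counterexamples with $a_\nu,\delta_\nu\to0$, and hence $\zeta_\nu\to0$. Along a subsequence, the indices $i_\alpha$ are constant and the $\hat Z_h$ converge with all derivatives, locally uniformly on $\Omega$. Pull-backs and such limits preserve brackets. The limits of the fields with $e_h=1$ are thus bracket generating near $0$.

By Krener's theorem~\cite{Krener1974}, some composition of $n$ flows of these fields, applied to $0$, has rank $n$ with respect to the flow times, and these times can be taken arbitrarily small. Retrace the $n$ steps backwards. This gives $2n$ inputs of norm less than one, at which the endpoint map of the limit system has value $0$ and is a submersion.

Near these inputs, the endpoint maps of the pulled-back systems converge in $C^1$. By the inverse function theorem, for large $\nu$ they cover a fixed ball around $0$, and hence $\zeta_\nu$, with inputs of norm less than one. Multiplied by $\delta_\nu$, these inputs steer $x_\nu$ to $y_\nu$ under $f_j$, a contradiction.
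\end{proof}

The second lemma constructs a progress variable that the robot can hardly change while it is close to the path. The order-by-order correction is in the spirit of the prolongation theory of linear differential equations~\cite{Goldschmidt1968}.

\begin{lem}\label{lem:tau}
Let $p$ be a smooth simple path, $s_0\in(0,L)$ and $j\ge1$. Suppose that $D_0,\dots,D_{j-1}$ have constant ranks near $p(s_0)$ and that $p'(s_0)\notin D_{j-1}(p(s_0))$. Then there is a smooth function $\tau$ near $p(s_0)$ with $\tau(p(s))=s$ and
\begin{equation}
  \|D\tau(x)\,G_0(x)\|\le C\operatorname{dist}\big(x,p([0,L])\big)^j .
  \label{eq:tau}
\end{equation}
\end{lem}

\begin{proof}
For $s$ near $s_0$, choose a smooth $\xi(s)$ orthogonal to $D_{j-1}(p(s))$ with $\xi(s)^\top p'(s)=1$. For $i=j-1,\dots,0$, we construct a smooth $\varphi(s,x)$ with $\varphi(s,p(s))=0$, $\nabla_x\varphi(s,p(s))=\xi(s)$, and
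\begin{equation}
  Y\varphi=O(\|x-p(s)\|^{j-i})\qquad\forall Y\in\F_i,
  \label{eq:osc}
\end{equation}
where vector fields act on the variable $x$. For $i=j-1$, take $\varphi=\xi(s)^\top(x-p(s))$.

Suppose that~\eqref{eq:osc} holds for $i+1$, and put $h=j-i-1\ge1$. Choose $Y_1,\dots,Y_b\in\F_i$ that form a basis of $D_i$ near $p(s_0)$. Take affine coordinates $y$ centered at $p(s)$, depending smoothly on $s$, in which $Y_\alpha(p(s))=\partial_\alpha$. Since $\F_i\subseteq\F_{i+1}$,
\begin{equation*}
  Y_\alpha\varphi=Q_\alpha(y)+O(\|y\|^{h+1}),
\end{equation*}
where $Q_\alpha$ is a homogeneous polynomial of degree $h$ with coefficients smooth in $s$. Consequently,
\begin{equation*}
  [Y_\alpha,Y_\mu]\varphi=\partial_\alpha Q_\mu-\partial_\mu Q_\alpha+O(\|y\|^h).
\end{equation*}
The left side is $O(\|y\|^h)$, because the bracket belongs to $\F_{i+1}$. The polynomial $\partial_\alpha Q_\mu-\partial_\mu Q_\alpha$ is homogeneous of degree $h-1$, so it vanishes. By Poincar\'e's lemma in the first $b$ variables,
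\begin{equation*}
  P(y)=\int_0^1\sum_{\alpha=1}^by_\alpha Q_\alpha(ty_1,\dots,ty_b,y_{b+1},\dots,y_n)\,dt
\end{equation*}
satisfies $\partial_\alpha P=Q_\alpha$ for $\alpha\le b$. It is homogeneous of degree $h+1\ge2$. Replacing $\varphi$ by $\varphi-P$ thus preserves the value and gradient at $p(s)$ and gives $Y_\alpha\varphi=O(\|y\|^{h+1})$. By constant rank, every member of $\F_i$ is a smooth combination of the $Y_\alpha$. This proves~\eqref{eq:osc} for $i$.

Take the function obtained for $i=0$. Differentiating $\varphi(s,p(s))=0$ shows that $\partial_s\varphi=-1$ at $(s,p(s))$. The equation $\varphi(\tau(x),x)=0$ therefore defines a smooth $\tau$ with $\tau(p(s))=s$, and
\begin{equation*}
  X_\alpha\tau=-\frac{X_\alpha\varphi}{\partial_s\varphi}=O\big(\|x-p(\tau(x))\|^j\big).
\end{equation*}
The map $x\mapsto x-p(\tau(x))$ is Lipschitz and vanishes on the path, which gives~\eqref{eq:tau}.
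\end{proof}

\begin{lem}\label{lem:short}
Let $p$ be a smooth simple path with $p'(s_0)\notin D_0(p(s_0))$. There is a neighborhood $O$ of $p(s_0)$ such that, for small $\rho$, every level-$0$ curve with constant input in $O\cap\T_\rho$ has length at most $C\rho$.
\end{lem}

\begin{proof}
Near $p(s_0)$, choose a smooth submersion $\pi$ into $\R^{n-1}$ that vanishes on the path. The matrix $S(x)=D\pi(x)G_0(x)$ is injective at $p(s_0)$, say $\|S(p(s_0))u\|\ge2c\|u\|$. Choose $O$ such that $\|S(x)-S(p(s_0))\|\le c$ on $O$. Along a curve in $O$ with constant input $u$ and duration $t$, the value of $\pi$ then changes by at least $ct\|u\|$ in norm. Since $\|\pi\|\le C\rho$ on $O\cap\T_\rho$, the claim follows.
\end{proof}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:mpc}:}
Let $a\le\min\{\bar a,1/(2\Gamma(\kappa+1))\}$. Choose $\bar\rho\le1$ such that $\delta\le\bar\delta$, $B(0,\delta)\subseteq\U$ and $\kappa\varepsilon\le1$. By~\eqref{eq:par}, $N\gamma\le1$ and $N\beta\le\varepsilon/2$.

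Levels $0,\dots,\kappa-1$ of a feasible plan have total length at most $1+N\max_{u\in\U}\|u\|$. By Gr\"onwall's inequality, with the inputs fixed, all their points are $\Lambda$-Lipschitz functions of the state from which the inputs are applied. Here $\Lambda$ is independent of $\rho$, $\X$ and $p$. Define $c_1$ by $\Lambda c_1\rho^{\kappa+1}=\beta$; it does not depend on $\rho$.

By~\eqref{eq:budget}, levels $1,\dots,\kappa$ lie in $B(p(s),\Gamma\kappa\varepsilon)\subseteq K$. Furthermore,
\begin{equation}
  \|y-p(s)\|\le\Gamma(\kappa+2)\varepsilon\ \Longrightarrow\ B(y,N\beta)\subseteq\X .
  \label{eq:margin}
\end{equation}
In particular, zero inputs and $s=0$ are feasible at time $0$.

\noindent\textit{Structure of minimizers:}
We claim that every minimizer with $\ell_0<a\delta$ satisfies
\begin{equation}
  T\le\varepsilon/2,\qquad s=L,\qquad\|x_k-x_T\|\le\varepsilon/2 .
  \label{eq:arrived}
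\end{equation}
Suppose that $\ell_j<a\delta$ and $\ell_{j+1}\ge a\delta^2$ for some $j<\kappa$. Let $y$ be the point reached after length $a\delta^2$ along level $j+1$. We move $z_{j+1}$ to $y$ as follows.

First, delete the part of level $j+1$ before $y$. For $j+1<\kappa$, this sets some inputs to zero and scales one input down. For $j+1=\kappa$, it shortens the segment. In both cases, $\ell_{j+1}$ decreases by $a\delta^2$ and the endpoint is unchanged. Second, replace level $j$ by the steps from $z_j$ to $y$ given by Lemma~\ref{lem:steer}, padded with zeros. Its new length is at most $N\delta=\varepsilon$. If $j=0$, its inputs lie in $\U$ and it stays within $\Gamma(\kappa+2)\varepsilon$ of $p(s)$, so~\eqref{eq:tight} follows from~\eqref{eq:margin}. The change of $T$ is at most
\begin{equation*}
  \gamma^{\kappa-j}N^2\delta-\gamma^{\kappa-j-1}a\delta^2=-\tfrac12\gamma^{\kappa-j-1}a\delta^2<0 .
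\end{equation*}
The new plan is feasible and cheaper, which is impossible.

By induction, $\ell_0<a\delta$ thus implies $\ell_j<a\delta^2\le a\delta$ for all $j\ge1$. Both $T$ and $\|x_k-p(s)\|$ are then at most $\Gamma(\kappa+1)a\delta\le\varepsilon/2$. If $s<L$, increase $s$ by $t=\min\{\varepsilon/2,L-s\}$. This raises $T$ by at most $t$, preserves feasibility, and lowers the cost by at least $t$. Hence $s=L$, which proves~\eqref{eq:arrived}.

\noindent\textit{Recursive feasibility:}
At time $k+1$, use the level-$0$ inputs $(v^0_1,\dots,v^0_{N-1},0)$ and keep the other inputs and $s$. Every point of levels $0,\dots,\kappa-1$ moves by at most $\Lambda\|w_k\|\le\beta$. For $l\le N-2$, the new step $l$ therefore inherits~\eqref{eq:tight} from the old step $l+1$. The last step rests within $\beta$ of the old $z_1$ and satisfies~\eqref{eq:tight} by~\eqref{eq:margin}.

The shift lowers the weight of each level-$0$ input by one, and $\ell_\kappa$ grows by at most $\beta$. The new tracking cost satisfies
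\begin{equation}
  T^+\le T-\gamma^\kappa\ell_0+\beta .
  \label{eq:shift}
\end{equation}
If $\ell_0\ge a\delta$, then $\gamma^\kappa\ell_0\ge2\beta$ and $T^+\le T\le\varepsilon$. Otherwise, \eqref{eq:arrived} gives $T^+\le\varepsilon/2+\beta\le\varepsilon$. The candidate is thus feasible. Admissibility follows from~\eqref{eq:tight} with $l=0$.

\noindent\textit{Travel time:}
If $\|x_k-x_T\|>\varepsilon/2$, then $\ell_0\ge a\delta$ by~\eqref{eq:arrived}, and~\eqref{eq:shift} gives
\begin{equation*}
  V(x_k)-V(x_{k+1})\ge\tfrac12\gamma^\kappa\ell_0\ge\max\{\beta,\tfrac12\gamma^\kappa\|u_k\|\}.
\end{equation*}
Since $0\le V\le2L+\varepsilon$, this can happen at most $(2L+\varepsilon)/\beta$ times in a row. The corresponding input norms sum to at most $2(2L+\varepsilon)\gamma^{-\kappa}$. Inserting~\eqref{eq:par} proves items 2) and 3).\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Corollary~\ref{cor:conv}:}
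At each update, the new $\varepsilon$ is at least half the old one, the new $\X$ is contained in the old one, and $\bar w\le c_1\rho^{\kappa+1}$ still holds. Theorem~\ref{thm:mpc} applies again with $L=0$. Hence, infinitely many updates occur, and $\rho$ tends to $\rho_w$. After the first update, $x_k\in B(x_T,\rho)$ for the current $\rho$.\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:law}:}

\noindent\textit{Upper bounds:}
Since $D_j$ has constant rank, $p$ is a level-$j$ curve of finite length. Put $\delta=\rho/(2n\Gamma j)$. Given a level-$i$ curve in $K$ of length $\lambda_i$, cut it into $\lceil\lambda_i/(\bar a\delta^2)\rceil$ pieces of length at most $\bar a\delta^2$. Replace each piece by $2n$ steps of $f_{i-1}$, using Lemma~\ref{lem:steer}. The result has the same endpoints, lies within $2n\Gamma\delta$ of the previous curve, and has length
\begin{equation*}
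  \lambda_{i-1}\le2n\delta\,\lceil\lambda_i/(\bar a\delta^2)\rceil .
\end{equation*}
Do this for $i=j,\dots,1$. All curves stay in $\T_\rho\subseteq K$, and $\lambda_i=O(\rho^{i-j})$. The final curve consists of $2n\lceil\lambda_1/(\bar a\delta^2)\rceil=O(\rho^{-(j+1)})$ steps, which are admissible for small $\rho$.

\noindent\textit{Lower bounds:}
The set of $s$ with $p'(s)\notin D_{j-1}(p(s))$ is non-empty and relatively open, so it contains some $s_0\in(0,L)$. Let $O$ be an open ball around $p(s_0)$ on which Lemmas~\ref{lem:tau} and~\ref{lem:short} apply and $D\tau(x)p'(s_0)\ge1/2$. Choose $\eta>0$ such that $[s_0-2\eta,s_0+2\eta]$ lies in $(0,L)$ and is mapped into $O$ by $p$.

For small $\rho$, each $x\in\T_\rho$ has a unique nearest point $p(\sigma(x))$ on the path, and $\sigma$ is continuous. Define
\begin{equation*}
  S_i=\{x\in\T_\rho:|\sigma(x)-s_0|\le i\eta\},\qquad i=1,2 .
\end{equation*}
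Then the $\rho$-neighborhood of $S_2$ lies in $O$, and $|\tau-\sigma|\le C\rho$ on $S_2$.

A level-$0$ curve through the tube contains a part in $S_2$ along which $\sigma$ increases by $4\eta$, and hence $\tau$ by at least $3\eta$. On this part, $|\dot\tau|\le C\rho^j\|u\|$ by~\eqref{eq:tau}, so its length is at least $3\eta\rho^{-j}/C$. By Lemma~\ref{lem:short}, each step contributes at most $C\rho$ to this length. This proves item 1).

\noindent\textit{Disturbances:}
For small $\rho$, an admissible step that meets $S_1$ stays in $S_2$. Otherwise, it would contain an arc in $S_2$ along which $\sigma$ changes by $\eta$, contrary to Lemma~\ref{lem:short}. Such a step thus has length $O(\rho)$ and changes $\tau$ by at most $C'\rho^{j+1}$. Let $w_k=-4C'\rho^{j+1}p'(s_0)$ if $x_k\in S_1$, and $w_k=0$ otherwise. Then
\begin{equation}
  \tau(x_{k+1})\le\tau(x_k)-C'\rho^{j+1}\qquad\text{if }x_k\in S_1 .
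  \label{eq:back}
\end{equation}
Hence, the robot cannot remain forever in $S_1\supseteq B(p(s_0),\rho)$.

Suppose that it passes through the tube. Let $k_2$ be the first instant with $\sigma(x_{k_2})>s_0+\eta$, and let $k_1$ be the last earlier instant with $\sigma(x_{k_1})<s_0-\eta$. Steps $k_1$ and $k_2-1$ meet $S_1$, so
\begin{equation*}
  \tau(x_{k_1+1})\le s_0-\eta+C\rho,\qquad\tau(x_{k_2})\ge s_0+\eta-C\rho .
\end{equation*}
All $x_k$ with $k_1<k<k_2$ lie in $S_1$, so~\eqref{eq:back} gives $\tau(x_{k_2})\le\tau(x_{k_1+1})$. This is impossible for small $\rho$.\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:tied}:}
Cover the path by finitely many neighborhoods from Lemma~\ref{lem:short}. There is $\lambda_0>0$ such that, for small $\rho$, every level-$0$ curve in $\T_\rho$ of length at most $\lambda_0$ lies in one of them. Applying the lemma to the initial part of an admissible step gives $\min\{\|u\|,\lambda_0\}\le C\rho$, and hence $\|u\|\le C\rho$.

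Let $p(s_k)$ be reachable from $x_k$ in $N$ admissible steps, with $s_0=0$. Let $|k-k'|\le N$. Since~\eqref{eq:kin} is reversible, $p(s_k)$ and $p(s_{k'})$ are joined, via $x_k$ and $x_{k'}$, by a level-$0$ curve in $K$ of length at most $3CN\rho$. By~\eqref{eq:snow},
\begin{equation*}
  |s_k-s_{k'}|\le(3CN\rho/c_0)^q .
\end{equation*}
If $x_k\in B(x_T,\rho)$, then $\|p(s_k)-x_T\|\le(1+\Gamma CN)\rho$. For small $N\rho$, injectivity of $p$ gives $s_k\ge L/2$. Therefore,
\begin{equation*}
  \lceil k/N\rceil\ge\tfrac{L}{2}(3CN\rho/c_0)^{-q}.
\end{equation*}
For small $N\rho$, the right side is at least two. Then $k/N$ is at least half of it, which proves the claim.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Limon2018} D. Limon, A. Ferramosca, I. Alvarado, and T. Alamo, ``Nonlinear MPC for tracking piece-wise constant reference signals,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
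\bibitem{Soloperto2023} R. Soloperto, J. K\"ohler, and F. Allg\"ower, ``A nonlinear MPC scheme for output tracking without terminal ingredients,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Koehler2025} J. K\"ohler, D. Zhang, R. Soloperto, A. Carron, and M. Zeilinger, ``An MPC framework for efficient navigation of mobile robots in cluttered environments,'' arXiv:2509.15917, 2025.
\bibitem{Lorenzen2025} M. Lorenzen, T. Alamo, M. Mammarella, and F. Dabbene, ``MPC-based motion planning for non-holonomic systems in non-convex domains,'' arXiv:2510.18402, 2025.
\bibitem{Rosenfelder2023} M. Rosenfelder, H. Ebel, J. Krauspenhaar, and P. Eberhard, ``Model predictive control of non-holonomic vehicles: Beyond differential-drive,'' arXiv:2205.11400, 2022.
\bibitem{Krendelsberger2026} E. F. P. Krendelsberger, J. Krauspenhaar, L. Bold, M. Rosenfelder, P. Eberhard, H. Ebel, and K. Worthmann, ``Model predictive control: Systematic design tailored to nonholonomic systems,'' arXiv:2610.29728, 2026.
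\bibitem{Laumond1994} J.-P. Laumond, P. E. Jacobs, M. Ta\"ix, and R. M. Murray, ``A motion planner for nonholonomic mobile robots,'' \emph{IEEE Trans. Robot. Autom.}, vol.~10, 1994.
\bibitem{Bellaiche1998} A. Bella\"iche, F. Jean, and J.-J. Risler, ``Geometry of nonholonomic systems,'' in \emph{Robot Motion Planning and Control}. Springer, 1998.
\bibitem{Jean2003} F. Jean, ``Entropy and complexity of a path in sub-Riemannian geometry,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~9, 2003.
\bibitem{Gauthier2006} J.-P. Gauthier and V. Zakalyukin, ``On the motion planning problem, complexity, entropy, and nonholonomic interpolation,'' \emph{J. Dyn. Control Syst.}, vol.~12, 2006.
\bibitem{JeanPrandi2015} F. Jean and D. Prandi, ``Complexity of control-affine motion planning,'' \emph{SIAM J. Control Optim.}, vol.~53, 2015.
\bibitem{Jean1996} F. Jean, ``The car with $n$ trailers: Characterization of the singular configurations,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~1, 1996.
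\bibitem{Haynes1970} G. W. Haynes and H. Hermes, ``Nonlinear controllability via Lie theory,'' \emph{SIAM J. Control}, vol.~8, 1970.
\bibitem{Tilbury1995} D. Tilbury, R. M. Murray, and S. S. Sastry, ``Trajectory generation for the $N$-trailer problem using Goursat normal form,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{Montgomery2001} R. Montgomery and M. Zhitomirskii, ``Geometric approach to Goursat flags,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~18, 2001.
\bibitem{Li2021} H. Li, R. J. Frei, and P. M. Wensing, ``Model hierarchy predictive control of robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, 2021.
\bibitem{Alamir2018} M. Alamir, ``Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints,'' \emph{Automatica}, vol.~87, 2018.
\bibitem{Limon2002} D. Limon, T. Alamo, and E. F. Camacho, ``Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
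\bibitem{NSW1985} A. Nagel, E. M. Stein, and S. Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol.~155, 1985.
\bibitem{Street2011} B. Street, ``Multi-parameter Carnot--Carath\'eodory balls and the theorem of Frobenius,'' \emph{Rev. Mat. Iberoam.}, vol.~27, 2011.
\bibitem{Sontag1995} E. D. Sontag, ``Control of systems without drift via generic loops,'' \emph{IEEE Trans. Autom. Control}, vol.~40, 1995.
\bibitem{Krener1974} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol.~12, 1974.
\bibitem{Goldschmidt1968} H. Goldschmidt, ``Prolongations of linear partial differential equations. I. A conjecture of \'Elie Cartan,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, ser.~4, vol.~1, 1968.
\end{thebibliography}
\end{document}
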